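\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\kD}{\kappa_{\mathcal{D}}}
\newcommand{\kF}{\kappa_{\mathcal{F}}}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}

\title{Virtual Nonholonomic Constraints Beyond Transversality}
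\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual nonholonomic constraint is a relation on the velocities of a
mechanical system that is made invariant by feedback. The known existence and
uniqueness theorems for this feedback require the inputs to be transversal to
the constraint. We weaken this hypothesis in two ways. First, we allow linear or
nonlinear constraints, any number of inputs, and a decoupling matrix that loses
rank, provided that it is transverse to the rank strata. A smooth feedback then
exists if and only if a pointwise linear condition holds, and it is unique if
and only if there are no more inputs than constraints. Second, for linear or
affine constraints with as many independent inputs as constraints, and external
forces affine in the velocities, we replace transversality by an inequality
between the curvatures of the constraint and input distributions. The feedback
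may now be singular on a hypersurface. Trajectories that reach the hypersurface
do so with finite velocity and can be continued with integrable control, not
always uniquely, unless they arrive in an explicit set of degenerate tangential
states. The inequality is necessary and sufficient to exclude, robustly under
perturbation of the two distributions, blow-up of the velocity at a point of the
configuration space.
\end{abstract}

\section{Introduction}

Virtual constraints are relations among the state variables of a mechanical
system which hold because a controller enforces them. Holonomic ones are an
established tool in legged locomotion and motion planning, with a well developed
theory \cite{MC,CCM}. Constraints involving the velocities were brought into the
design of walking gaits by Griffin and Grizzle \cite{GG}.

The geometric theory of virtual nonholonomic constraints is due to Anahory
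Simoes, Stratoglou, Bloch and Colombo \cite{ASBC}. By their main theorem, if the
constraint distribution $\cD$ and the input distribution $\cF$ are transversal,
meaning that $TQ=\cD\oplus\cF$, then exactly one control function makes $\cD$
invariant. The theorem has been extended to affine and nonlinear constraints
\cite{affine,nonlinear} and to Lie groups and homogeneous spaces
\cite{groups,homog}. It has been complemented by exponential stabilization of
the constraint \cite{stab,stabnl} and applied to walking with slip \cite{slip}.
These existence and uniqueness results all keep transversality, that is,
invertibility of the decoupling matrix. This assumption is restrictive. It fails
as soon as a determinant changes sign, and no choice of input vector fields
satisfies it when the bundle $TQ/\cD$ is nontrivial.

Singular decoupling matrices have long been studied in output tracking
\cite{HD,CIL,TS}; see \cite{Bor} for a recent contribution. The closest work to
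ours concerns virtual holonomic constraints with one degree of underactuation.
For these, Surov, Gusev and Shiriaev \cite{SGS} gave sufficient conditions for
solutions of the reduced dynamics to pass through a singular point, and Surov
\cite{Surov} showed that such constraints are not controlled invariant. Related
singular equations are analyzed in \cite{Rem,SS}. These results on virtual
constraints rely on a single scalar equation. For a nonholonomic constraint, the
velocity across the singular set is coupled quadratically to the other
velocities, and trajectories may move tangentially to that set.

In this work we replace transversality by two weaker conditions, each of which
holds automatically in the transversal case. The first, \emph{weak
transversality}, lets the decoupling matrix be rectangular and have any corank,
as long as it is transverse to the rank strata. For a linear or affine constraint
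it holds for generic inputs. Under this condition, Theorem~\ref{thm:smooth} gives
necessary and sufficient conditions for the existence and for the uniqueness of a
smooth feedback. It also shows that such a feedback exists whenever the
constraint can be maintained from every state by a square integrable open-loop
control. It contains the existence and uniqueness theorems of
\cite{ASBC,affine,nonlinear}. Its analytic ingredient is a division theorem of
Mather \cite{Mather}.

The second condition, \emph{second-order transversality}, covers an open set of
systems for which no feedback on the whole constraint exists. It applies to
linear or affine constraints with as many independent inputs as constraints and
external forces affine in the velocities. It is the inequality
\[
\kD(\kF-\kD)>0
\]
between the normal curvatures of $\cD$ and $\cF$ in their common directions.
Theorem~\ref{thm:cross} shows that closed-loop trajectories then cannot blow up
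at a point of the singular set, and can be continued past it except at certain
degenerate tangential states. An example shows that this exception is needed.
Theorem~\ref{thm:sharp} shows that the inequality is necessary and sufficient for
the robust absence of such blow-up.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:weak} treats smooth
feedback under weak transversality. Section~\ref{sec:local} introduces the
curvature condition and studies the closed-loop system near the singular set.
Section~\ref{sec:global} proves the continuation theorem and its converse, and
Section~\ref{sec:concl} lists what remains open.

\section{Mechanical control systems with constraints}\label{sec:pre}

Let $Q$ be a manifold of dimension $n$ with a Riemannian metric $\cG$ and
Levi-Civita connection $\nabla$. All data are $C^\infty$, and we sum over the
repeated input index $a=1,\dots,k$. We consider the mechanical control system
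\begin{equation}\label{eq:sys}
\nabla_{\dot q}\dot q=Y^0(q,\dot q)+u_aY^a(q),
\end{equation}
where $Y^0$ represents the external force and the vector fields $Y^a$ span the
input distribution $\cF$. On $TQ$ this reads
$\dot v=\Gamma_0(v)+u_a(Y^a)^V_v$, where $\Gamma_0$ is the unactuated vector
field and the superscript $V$ denotes the vertical lift. A \emph{trajectory} is a
curve with locally absolutely continuous velocity that solves \eqref{eq:sys}
almost everywhere for a locally integrable control $u$.

A \emph{constraint} is a nonempty closed submanifold $\cM\subset TQ$ of
codimension $m\ge1$. Given independent local defining functions
$\phi^1,\dots,\phi^m$, the $m\times k$ \emph{decoupling matrix} $A$ and the
vector $b$ are defined on $\cM$ by
\[
A^{ia}(v)=d\phi^i\big((Y^a)^V_v\big),\qquad b^i(v)=d\phi^i(\Gamma_0(v)).
\]
Other defining functions multiply $A$ and $b$ by the same invertible matrix. A
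trajectory whose velocity stays in $\cM$ satisfies $Au+b=0$ almost everywhere.

\begin{definition}[see \cite{ASBC,nonlinear}]
The constraint $\cM$ is a \emph{virtual nonholonomic constraint} for
\eqref{eq:sys} if there is a smooth control function $\hat u:\cM\to\R^k$ whose
closed-loop vector field is tangent to $\cM$, that is, $A\hat u+b=0$.
\end{definition}

We call $v\in\cM$ \emph{admissible} if $b(v)\in\im A(v)$. We call $\cM$
\emph{affine} if $\cM=\xi+\cD$, where $\xi$ is a vector field and $\cD$ is a
distribution of constant rank $n-m>0$. Linear constraints are the case $\xi=0$.
If $\mu^1,\dots,\mu^m$ is a local frame of the annihilator $\cD^o$, we may take
$\phi^i(v)=\mu^i(v-\xi)$. Then $A^{ia}=\mu^i(Y^a)$ depends on $q$ only.

\section{Virtual nonholonomic constraints under weak transversality}
\label{sec:weak}

\begin{definition}
The inputs are \emph{weakly transversal} to $\cM$ if, at every $v\in\cM$, the
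map $A$ is transverse to the manifold of $m\times k$ matrices having the same
rank as $A(v)$.
\end{definition}

Here is a concrete form of the condition. If $\rank A(v)=r$, smooth row and
column operations near $v$ bring $A$ and $b$ to the form
\begin{equation}\label{eq:schur}
A=\begin{pmatrix}I_r&0\\0&X\end{pmatrix},\qquad
b=\begin{pmatrix}b'\\b''\end{pmatrix},\qquad X(v)=0 .
\end{equation}
Weak transversality says that the $(m-r)(k-r)$ entries of $X$ have independent
differentials at $v$. They are then part of a coordinate system $(X,y)$ on $\cM$
centered at $v$, and a state is admissible exactly when $b''(X,y)\in\im X$.

\subsection{Relation with previous transversality conditions}

In \cite{ASBC,affine,nonlinear} one has $k=m$ and $A$ is invertible. The block
$X$ is then empty, so weak transversality holds and every state is admissible.

For a fixed affine constraint, $A$ is the section of $(TQ/\cD)^k$ defined by
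$Y^1,\dots,Y^k$. By Thom's transversality theorem, the weakly transversal
$k$-tuples of inputs form a residual, hence dense, set in the Whitney $C^\infty$
topology. This holds for every $\cD$ and every $k$.

\subsection{Examples}

\begin{example}\label{ex:martinet}
On Euclidean $\R^3$ take $Y^0=0$, the non-integrable constraint
$\dot z=\frac12y^2\dot x$, and the input $Y=\partial_y+y\,\partial_z$. Then $A=y$
and $b=-y\dot x\dot y$. Transversality fails on the plane $y=0$, but weak
transversality holds. The control $\hat u=\dot x\dot y$ makes the constraint
invariant.\fin
\end{example}

\begin{example}\label{ex:notweak}
Replace the input in Example~\ref{ex:martinet} by $\partial_y+y^2\partial_z$. Now
$A=y^2$, and weak transversality fails. Every state is still admissible. However,
the only possible control for $y\neq0$ is $\dot x\dot y/y$, which has no
continuous extension. So admissibility alone does not produce a smooth
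feedback.\fin
\end{example}

\subsection{Existence and uniqueness of a smooth feedback}

\begin{lemma}\label{lem:adm}
Consider a trajectory on a compact interval of positive length, with velocity
$v(t)\in\cM$. If its control is square integrable, or if $\cM$ is affine, then
$v(t)$ is admissible for every $t$, including the endpoints.
\end{lemma}

\begin{proof}
Suppose that $v(t_0)$ is not admissible. Choose a row vector $\eta$ with
$\eta A(v(t_0))=0$ and $\eta b(v(t_0))=2$. Since $Au+b=0$, we have
$|\eta A(v(t))|\,|u(t)|\ge1$ for almost all $t$ near $t_0$.

If $\cM$ is affine, then $A$ depends only on the Lipschitz curve $q$. Hence
$|\eta A|\le C|t-t_0|$, and $u$ is not integrable. If $u$ is square integrable,
the Cauchy--Schwarz inequality gives $|v(t)-v(t_0)|\le C|t-t_0|^{1/2}$ in a chart.
Hence $|u|^2\ge c/|t-t_0|$ with $c>0$. Both cases are contradictory.
\end{proof}

The next lemma is due to Mather \cite{Mather}. A proof is included in
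Appendix~\ref{app}.

\begin{lemma}\label{lem:mather}
Let $A$ be a smooth $m\times k$ matrix function on a manifold, transverse to the
manifold of matrices of rank $r$ for every $r$. If $b$ is smooth and
$b\in\im A$ at every point, then $b=Au$ for some smooth $u$.
\end{lemma}

\begin{theorem}\label{thm:smooth}
Suppose that the inputs are weakly transversal to $\cM$. The following are
equivalent.
\begin{enumerate}
\item[(i)] $\cM$ is a virtual nonholonomic constraint.
\item[(ii)] From each state of $\cM$, some trajectory with square integrable
control stays in $\cM$ for a positive time.
\item[(iii)] Every state of $\cM$ is admissible.
\item[(iv)] The set $S=\{v\in\cM:\rank A(v)=\min(k,m-1)\}$ has a dense subset
of admissible states.
\end{enumerate}
If $\cM$ is affine, integrable controls suffice in \textup{(ii)}. When these
conditions hold, the smooth control function is unique if and only if $k\le m$.
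\end{theorem}

\begin{proof}
The closed-loop trajectories show that (i) implies (ii). By Lemma~\ref{lem:adm},
either version of (ii) implies (iii). Under (iii), Lemma~\ref{lem:mather} solves
$A\hat u=-b$ near each state, and a partition of unity joins these solutions.
This gives (i).

Clearly (iii) implies (iv). Assume (iv). Since $A$ has constant rank on $S$,
admissibility is a closed condition on $S$, so it holds throughout $S$. Let
$v\in\cM$ and $r=\rank A(v)$. If $r=m$, then $v$ is admissible. Otherwise put
$j=\min(k,m-1)-r$, so that $0\le j<m-r$ and $j\le k-r$, and use
\eqref{eq:schur}. For any matrix $X$ of rank $j$, the state $(tX,0)$ belongs to
$S$ for small $t\ne0$. Hence $b''(tX,0)\in\im X$, and in the limit
$b''(v)\in\im X$. Thus $b''(v)$ lies in every $j$-dimensional subspace of
$\R^{m-r}$. It is therefore zero, which proves (iii).

Finally, \eqref{eq:schur} shows that $A$ has rank $\min(k,m)$ on an open dense
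set. If $k\le m$, two control functions agree on that set, and so everywhere. If
$k>m$, then $\ker A$ is a vector bundle of positive rank over that set, and any
compactly supported section of it may be added to $\hat u$.
\end{proof}

From now on $\cQ:TQ\to\cD^\perp$ denotes the orthogonal projector.

\begin{corollary}
Let $Y^0=-\grad V$, and let the inputs be weakly transversal to a distribution
$\cD$. Then $\cD$ is a virtual nonholonomic constraint if and only if
\[
\grad V(q)\in\cD_q+\cF_q\qquad\text{and}\qquad(\nabla_XX)(q)\in\cD_q+\cF_q
\]
for all $q\in Q$ and all sections $X$ of $\cD$. The control can then be chosen as
a function of $q$ plus a quadratic form in the velocity.
\end{corollary}

\begin{proof}
Identify $TQ/\cD$ with $\cD^\perp$. Then $\im A=\cQ\cF$ and
$b(X(q))=-\cQ(\grad V+\nabla_XX)(q)$. The two terms have degrees $0$ and $2$ in
$X(q)$, so condition (iii) holds exactly when each lies in $\im A$. Since $A$ does
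not depend on the velocity, the terms of degrees $0$ and $2$ in the fiberwise
Taylor expansion of a solution $\hat u$ at the zero section form another
solution.
\end{proof}

\section{The closed-loop system near the singular set}\label{sec:local}

We now turn to constraints with inadmissible states, for which no control
function on all of $\cM$ exists. \emph{In Sections~\ref{sec:local}
and~\ref{sec:global} we assume that $\cM=\xi+\cD$ is affine, that $k=m$, that the
$Y^a$ are pointwise independent, and that $Y^0$ is affine in the velocity.} This
includes potential forces, magnetic forces and viscous damping. Transversality
fails on the closed \emph{singular set}
\[
\Sigma=\{q\in Q:\cD_q\cap\cF_q\ne\{0\}\}.
\]

We treat invariance and stabilization together, prescribing the decay of the
constraint error as in \cite{stab}. Fix a gain $\gamma\ge0$. For $v\in T_qQ$ put
$\phi(v)=\cQ(v-\xi)$, $A(q)u=u_a\cQ Y^a(q)$ and
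\[
b_\gamma(v)=\cQ\big((\nabla_v\cQ)(v-\xi)-\nabla_v\xi+Y^0(v)+\gamma(v-\xi)\big).
\]
Every trajectory satisfies $\cQ\nabla_{\dot q}\phi+\gamma\phi=Au+b_\gamma$. We
call a trajectory a \emph{motion} if
\begin{equation}\label{eq:motion}
A(q)u+b_\gamma(\dot q)=0\quad\text{almost everywhere.}
\end{equation}
Along a motion $\frac{d}{dt}|\phi|^2=-2\gamma|\phi|^2$, so
\begin{equation}\label{eq:decay}
|\phi(\dot q(t))|=e^{-\gamma t}|\phi(\dot q(0))| .
\end{equation}
In particular, the motions that start in $\cM$ are exactly the trajectories that
stay in $\cM$. Over $Q\setminus\Sigma$, motions are the solutions of the
closed-loop system given by the smooth feedback $\hat u_\gamma=-A^{-1}b_\gamma$.
On $\cM$ this is the unique control function of \cite{ASBC,affine}.

The proof of Lemma~\ref{lem:adm} applies unchanged to \eqref{eq:motion}. So
whenever a motion is on $\Sigma$, its velocity belongs to
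\[
\cC=\{v\in T_qQ: q\in\Sigma,\ b_\gamma(v)\in\im A(q)\}.
\]

\subsection{Second-order transversality}

Let $q\in\Sigma$, $Z\in\cD_q\cap\cF_q$ and $\mu\in(\cD_q+\cF_q)^o$. Extend $Z$ to a
section $X$ of $\cD$ and to a section $Y$ of $\cF$, and define the \emph{normal
curvatures}
\[
\kD(\mu,Z)=\mu(\nabla_ZX),\qquad \kF(\mu,Z)=\mu(\nabla_ZY).
\]
If $\mu$ is extended to a section of $\cD^o$, then $\kD=-(\nabla_Z\mu)(Z)$. So
$\kD$ does not depend on the extensions, and the same holds for $\kF$.

\begin{definition}
The distributions $\cD$ and $\cF$ are \emph{transversal to second order} if
\begin{equation}\label{eq:curv}
\kD(\kF-\kD)>0
\end{equation}
for all $q\in\Sigma$ and all nonzero $Z\in\cD_q\cap\cF_q$ and
$\mu\in(\cD_q+\cF_q)^o$.
\end{definition}

In words, along a common direction the input distribution bends to the same side
as the constraint distribution, and it bends more. The condition is empty for
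transversal distributions.

We call $q\in\Sigma$ a \emph{fold} if $\dim(\cD_q\cap\cF_q)=1$ and $\kF\ne\kD$ for
nonzero $\mu$ and $Z$. At a fold, the number
\[
\alpha=\frac{\kD}{\kF-\kD}
\]
does not depend on $\mu$ and $Z$. Under \eqref{eq:curv}, every point of $\Sigma$ is
a fold with $\alpha>0$. Indeed, for $Z\neq0$ the linear function
$\mu\mapsto\kD(\mu,Z)$ is injective. Hence $(\cD_q+\cF_q)^o$ is a line, and so is
$\cD_q\cap\cF_q$, since the ranks of $\cD$ and $\cF$ add up to $n$.

\begin{example}\label{ex:knife}
Consider the knife edge on $SE(2)$ with unit mass and inertia and $Y^0=0$. Its
constraint is $\cD=\ker\mu$, with $\mu=\sin\theta\,dx-\cos\theta\,dy$. Let the
thrust direction be geared to the heading with an integer ratio $N\ne1$:
\[
Y=\cos(N\theta)\,\partial_x+\sin(N\theta)\,\partial_y+\partial_\theta .
\]
Then $\mu(Y)=-\sin((N-1)\theta)$, so $\Sigma\neq\emptyset$. On $\Sigma$ we find
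$\kD=-\cos((N-1)\theta)$ and $\kF=N\kD$. Thus $\kD(\kF-\kD)=N-1$, and
\eqref{eq:curv} holds exactly when $N\ge2$.

With forward speed $s$ and $\omega=\dot\theta$, the dynamics on $\cD$ is
\[
u\sin((N-1)\theta)=s\omega,\qquad \dot s=u\cos((N-1)\theta),\qquad\dot\omega=u .
\]
For $N=2$, each state off $\Sigma$ lies on a solution with $s=c\sin\theta$ and
$u=c\,\omega$, where $c$ is constant. These solutions are smooth for all time,
although the feedback $s\omega/\sin\theta$ is singular. For $N=0$ we get
$s=c/\sin\theta$ and $\omega=c\cot\theta+d$. If $c<0$ and $\theta(0)>0$ is small,
the solution reaches $\Sigma$ in finite time with infinite speed.\fin
\end{example}

\subsection{The closed-loop system in coordinates}

\begin{lemma}\label{lem:normal}
Around a fold $q_0$ there are coordinates $(x,y)\in\R\times\R^{n-1}$, centered at
$q_0$, such that $\Sigma=\{x=0\}$ and $\partial_x$ spans $\cD\cap\cF$ on $\Sigma$.
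With $p=\dot x$ and $w=\dot y$, the motions are the curves with locally absolutely
continuous velocity that solve
\begin{equation}\label{eq:normal}
x\dot p=h(x,y,p,w),\qquad\dot w=g(x,y,p,w)
\end{equation}
almost everywhere. Here $h$ and $g$ are polynomials of degree at most two in
$(p,w)$ with smooth coefficients. Over $\Sigma$ we have $h=-\mu(b_\gamma)$ for a
generator $\mu$ of $(\cD+\cF)^o$, and the coefficient of $p^2$ in $h$ is $\alpha$.
\end{lemma}

\begin{proof}
The matrix $(\mu^i(Y^a))$ has rank $m-1$ at $q_0$. After a change of the local
frames of $\cD^o$ and $\cF$, it equals $\operatorname{diag}(1,\dots,1,x)$ for a
function $x$ with $x(q_0)=0$. Put $\mu=\mu^m$ and $Z=Y^m$. On
$\Sigma=\{x=0\}$ these generate $(\cD+\cF)^o$ and $\cD\cap\cF$, and
\[
dx(Z)=(\nabla_Z\mu)(Z)+\mu(\nabla_ZZ)=\kF-\kD ,
\]
which is nonzero near $q_0$. Multiply $\mu$ by $dx(Z)$ and divide $Z$ by $dx(Z)$.
This leaves $x$ unchanged and gives $dx(Z)=1$, so that now $\kD=\alpha$. Choose
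coordinates $y$ on $\Sigma$ and extend them to be constant along $Z$. Then
$Z=\partial_x$.

Equation \eqref{eq:motion} becomes $u_a=-\mu^a(b_\gamma)$ for $a<m$, and
$xu_m=-\mu(b_\gamma)$. Substituting the first $m-1$ controls in \eqref{eq:sys}
gives $\dot p=f+u_m$ and $\dot w=g$, where $f$ and $g$ have degree at most two in
the velocity. We obtain \eqref{eq:normal} with $h=xf-\mu(b_\gamma)$. Conversely, a
solution of \eqref{eq:normal} is a motion with $u_m=\dot p-f$. On $\Sigma$, the
coefficient of $p^2$ in $h$ is $-\mu((\nabla_Z\cQ)Z)$. It equals $\kD$, because
$(\nabla_Z\cQ)X=-\cQ\nabla_ZX$ for sections $X$ of $\cD$.
\end{proof}

Over the folds, we define the set $\cE$ of \emph{degenerate states}. It consists
of those $v\in\cC$ which are tangent to $\Sigma$ and for which $s=0$ is a multiple
root of the polynomial $s\mapsto\mu(b_\gamma(v+sZ))$. Writing $h_p=\partial
h/\partial p$, we have
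\[
\cC=\{x=h=0\},\qquad\cE=\{x=p=h=h_p=0\}.
\]

The following estimate will be used for both signs of $\alpha$. Suppose that
$\alpha(q_0)\ne0$, and let $\sigma$ be its sign. Put $\rho=(1+|w|^2)^{1/2}$ and
$\psi=|p|-L\rho$. For $L\ge1$ large and $\delta>0$ small there are $c,C>0$ such
that, over $U=\{|x|<\delta,\ |y|<2\delta\}$,
\begin{equation}\label{eq:cone}
\psi\ge0\quad\Longrightarrow\quad cp^2\le\sigma h\le Cp^2
\ \text{ and }\ |g|\le Cp^2 .
\end{equation}
Decrease $\delta$ so that $\delta LC<c$. Consider a motion in $U$ at a time when
$\psi\ge0$. Then $h\ne0$, so $x\ne0$ and the motion is smooth near that time.
Moreover $|\dot p|\ge cp^2/\delta>L|g|\ge L|\dot\rho|$. Therefore
\begin{equation}\label{eq:sign}
\psi\ge0\quad\Longrightarrow\quad
\tfrac{d}{dt}|p|\text{ and }\dot\psi\text{ are nonzero and have the sign of }
\sigma xp .
\end{equation}

\subsection{Reaching and leaving the singular set}

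We need an elementary estimate of Nagumo--Hartman type (compare
\cite[Ch.~XII]{Hartman}).

\begin{lemma}\label{lem:hartman}
Let $y:[t_0,T)\to\R^d$, with $T<\infty$, have a locally absolutely continuous
derivative and satisfy $|\ddot y|\le C(1+|\dot y|^2)$. If $y$ has a limit at $T$,
then so does $\dot y$.
\end{lemma}

\begin{proof}
We may assume that $y\to0$ and $C|y|\le\frac12$. Then
$\frac{d}{dt}\langle y,\dot y\rangle\ge\frac12(|\dot y|^2-1)$. If $|\dot y|^2$ were
not integrable, $\langle y,\dot y\rangle$ would tend to $+\infty$. Then $|y|$ would
eventually be strictly increasing, contradicting $y\to0$. Hence $|\dot y|^2$ is
integrable, and so is $\ddot y$.
\end{proof}

\begin{lemma}\label{lem:bound}
Let a motion on $[0,T)$, with $T<\infty$, converge to a fold $q_0$ with
$\alpha(q_0)>0$. Then $p$ is bounded near $T$ and $w$ converges.
\end{lemma}

\begin{proof}
Let $q(t)\in U$ for $t\ge t_0$. Suppose that $\psi\ge0$ and $xp>0$ at some time
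after $t_0$. As long as these inequalities hold, $|p|\ge1$, and both $\psi$ and
$|x|$ increase by \eqref{eq:sign}. So they hold up to $T$, which contradicts
$x\to0$.

Thus $\psi\ge0$ implies $xp<0$, and then $\dot\psi<0$. It follows that
$\psi\le\max(\psi(t_0),0)$, so $|p|\le L'\rho$ for a constant $L'$. Now
\eqref{eq:normal} gives $|\ddot y|\le C'(1+|\dot y|^2)$. By
Lemma~\ref{lem:hartman}, $w$ converges, and hence $p$ is bounded.
\end{proof}

In the situation of Lemma~\ref{lem:bound}, let $w_*$ be the limit of $w$ and put
$h_0(p)=h(0,0,p,w_*)$. This is a quadratic polynomial with leading coefficient
$\alpha(q_0)>0$. Since the velocity is bounded, $x$, $y$ and $w$ are Lipschitz in
$t$. Along the motion we therefore have
\begin{equation}\label{eq:h0}
x=O(T-t),\qquad h=h_0(p)+O(T-t).
\end{equation}

\begin{lemma}\label{lem:arrive}
In Lemma~\ref{lem:bound}, suppose also that $q(t)\notin\Sigma$ for $t$ near $T$.
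Then $\dot q(t)$ converges to a state $v_*\in\cC$. If $v_*\notin\cE$, the control
is integrable up to $T$.
\end{lemma}

\begin{proof}
Near $T$ the sign of $x$ is constant. Let $r\in\R$ with $h_0(r)\ne0$. By
\eqref{eq:h0}, for $t$ close to $T$ the derivative $\dot p=h/x$ has one fixed sign
whenever $p=r$. So $p$ eventually stays on one side of $r$. This holds for all but
at most two values of $r$, so the bounded function $p$ has a limit $p_*$. If
$h_0(p_*)\ne0$, then $\dot p$ has constant sign near $T$ and
$|\dot p|\ge c'/(T-t)$ with $c'>0$. This is impossible, so $v_*\in\cC$.

Since $u_m=\dot p-f$ and the other controls are bounded, it remains to show that
$\dot p$ is integrable when $v_*\notin\cE$.

Suppose that $h_p(v_*)\ne0$, and let $H(t)$ be the value of $h$ along the motion.
Then $\dot H=h_pH/x+O(1)$, so almost everywhere
\[
\tfrac{d}{dt}|H|=h_p|H|/x+O(1).
\]
The first term on the right does not change sign near $T$, and $H$ is bounded. So
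this term is integrable, and hence so is $|\dot p|=|H/x|$.

Suppose instead that $h_p(v_*)=0$. Then $p_*\ne0$, so $|x|\ge c'(T-t)$, and
$h_0(p)=\alpha(p-p_*)^2$. By \eqref{eq:h0},
\[
\dot p=\alpha(p-p_*)^2/x+O(1).
\]
The first term on the right does not change sign and $p$ is bounded, so $\dot p$
is again integrable.
\end{proof}

In the first case of the next proof we multiply the equations by $x$ and use a
center manifold. This is a standard device for singular equations; see
\cite{Rem,SS}.

\begin{lemma}\label{lem:leave}
Let $v_*\in\cC\setminus\cE$ lie over a fold. There is $\tau>0$ such that every
$v\in\cC$ close enough to $v_*$ is the initial state of a motion defined on
$[0,\tau]$.
\end{lemma}

\begin{proof}
Let $p_*$ be the value of $p$ at $v_*$.

\emph{Case $p_*=0$.} Here $h_p(v_*)\ne0$. The points of $\cC$ are equilibria of the
smooth vector field
\[
x'=xp,\qquad y'=xw,\qquad w'=xg,\qquad p'=h .
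\]
Its linearization at $v_*$ is triangular. The only nonzero eigenvalue is
$h_p(v_*)$, which is simple and has eigenvector $\partial_p$. By the center
manifold theorem \cite{Van}, there is a $C^2$ locally invariant hypersurface which
is tangent at $v_*$ to the generalized kernel and contains all equilibria near
$v_*$. It is transverse to $\partial_p$, so it is a graph $p=P(x,y,w)$. Invariance
means that, on this graph,
\[
h=x\,(P_xP+P_yw+P_wg).
\]
Hence every solution of the regular system $\dot x=P$, $\dot y=w$,
$\dot w=g(x,y,P,w)$ solves \eqref{eq:normal} with $p=P$. These solutions exist for
a uniform time for initial states near $v_*$.

\emph{Case $p_*\ne0$.} Replacing $x$ by $-x$ preserves the form of
\eqref{eq:normal}, so we assume $p_*>0$. Let $v\in\cC$ have $p=p_0$ and
$(y,w)=z_0$. Take $x$ as the independent variable, and write $p=p_0+e(x)$ and
$(y,w)=z_0+\zeta(x)$. Then \eqref{eq:normal} becomes
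\begin{equation}\label{eq:fuchs}
xe'=\lambda e+R(x,e,\zeta),\qquad\zeta'=G(x,e,\zeta),
\end{equation}
where $\lambda=h_p(v_*)/p_*$, $R=h/p-\lambda e$ and $G=(w,g)/p$. Note that
$R(0,0,0)=0$ and that $\partial_eR$ vanishes at $v_*$.

Fix $\nu\in(0,1)$ with $\nu\ne\lambda$, and put $\varepsilon=|\nu-\lambda|/4$. We
work in a compact coordinate box around $v_*$ on which $p_*/2\le p\le2p_*$ and
$|\partial_eR|\le\varepsilon$. The constants below are uniform for $v$ near $v_*$
and small $\ell>0$. Let $B$ be the closed unit ball in the Banach space of
continuous functions on $[0,\ell]$ with finite norm
\[
\|e\|=\sup_{0<x\le\ell}x^{-\nu}|e(x)| .
\]
For $e\in B$, let $\zeta_e$ solve the second equation of \eqref{eq:fuchs} with
$\zeta_e(0)=0$. Then $|\zeta_e|\le Cx$, and Gronwall's inequality gives
$|\zeta_e-\zeta_{\tilde e}|\le Cx\|e-\tilde e\|$. Thus the map
$\Phi(e)=R(\cdot,e,\zeta_e)$ is bounded on $B$ by
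$\varepsilon+C'\ell^{1-\nu}$, and is Lipschitz with the same constant. Choose
$\ell$ so that this constant is at most $2\varepsilon$. Define
\[
(Jr)(x)=\int_{x_1}^x\Big(\frac xs\Big)^{\lambda}r(s)\,\frac{ds}s,\qquad
x_1=\begin{cases}0&\text{if }\lambda<\nu,\\ \ell&\text{if }\lambda>\nu.\end{cases}
\]
Then $x(Jr)'=\lambda Jr+r$ and $\|Jr\|\le\|r\|/|\nu-\lambda|$. So $J\Phi$ maps $B$
into $\frac12B$ and is a contraction. Its fixed point solves \eqref{eq:fuchs}, and
$e'=O(x^{\nu-1})$ is integrable. Returning to the time $t=\int_0^xds/p$ gives a
motion from $v$ that lasts at least $\tau=\ell/(2p_*)$.
\end{proof}

\section{Existence of motions across the singular set}\label{sec:global}

We keep the assumptions stated at the beginning of Section~\ref{sec:local}.

\begin{theorem}\label{thm:cross}
Suppose that $\cD$ and $\cF$ are transversal to second order, and let
$\gamma\ge0$. Then $\Sigma$ is empty or a smooth hypersurface, and the following
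hold.
\begin{enumerate}
\item[(a)] If a motion on $[0,T)$, with $T<\infty$, converges to a point of $Q$,
then its velocity is bounded.
\item[(b)] Every state over $Q\setminus\Sigma$, and every state in
$\cC\setminus\cE$, is the initial state of a motion on an interval $[0,T)$ for
which one of the following holds:
\begin{itemize}
\item $T=\infty$;
\item $q(t)$ has no limit in $Q$ as $t\to T$;
\item $\dot q(t)$ converges to a state of $\cE$ as $t\to T$.
\end{itemize}
\end{enumerate}
The control of this motion is locally integrable and equals $\hat u_\gamma$ off
$\Sigma$, and the constraint error obeys \eqref{eq:decay} on $[0,T)$. If the
initial state is in $\cM$, the motion stays in $\cM$; if also
$\cE\cap\cM=\emptyset$, the third alternative does not occur.
\end{theorem}

\begin{proof}
Every point of $\Sigma$ is a fold with $\alpha>0$, so $\Sigma$ is a hypersurface by
Lemma~\ref{lem:normal}. If the limit in (a) lies on $\Sigma$, apply
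Lemma~\ref{lem:bound}. If it does not, the closed-loop equations near the limit
are smooth and of degree at most two in the velocity. Lemma~\ref{lem:hartman} then
shows that the velocity converges.

We build the motion in (b) by steps of two kinds.

\emph{From a state over $Q\setminus\Sigma$}, follow the smooth closed-loop system
on $T(Q\setminus\Sigma)$ for its maximal time. If this time is infinite, or if $q$
has no limit, we are done. Otherwise the limit lies on $\Sigma$, since a limit off
$\Sigma$ would give a convergent velocity and contradict maximality. By
Lemma~\ref{lem:arrive}, the velocity tends to a state of $\cC$. If it is in $\cE$,
we are done. If not, the control is integrable up to the final time, and we
continue from that state.

\emph{From a state $v\in\cC\setminus\cE$}, let $\tau(v)$ be the supremum of those
$\tau\le1$ for which a motion from $v$ exists on $[0,\tau]$. It is positive by
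Lemma~\ref{lem:leave}. Follow such a motion with $\tau\ge\tau(v)/2$. Its final
state lies over $Q\setminus\Sigma$ or in $\cC$. If it is in $\cE$, we are done.
Otherwise we continue.

Suppose that the process never stops. It defines a motion on some interval
$[0,T)$. A step of the first kind is always followed by one of the second, so
steps of the second kind start at times $t_j\to T$ and states $v_j\in\cC$. We may
assume that $T<\infty$ and that $q(t)$ converges, necessarily to a point of
$\Sigma$. Then $\tau(v_j)\to0$. By Lemma~\ref{lem:bound}, $w\to w_*$ and a
subsequence of $(v_j)$ converges to some $v_*\in\cC$. Lemma~\ref{lem:leave} forces
$v_*\in\cE$. Hence $v_*$ has $p=0$, and $h_0(p)=\alpha p^2$.

It remains to prove that $p\to0$. Fix $\eta>0$. By \eqref{eq:h0}, for $t$ near $T$
the inequality $|p|\ge\eta$ implies $h>0$. At such a time $x\ne0$, and
$\frac d{dt}|p|$ has the sign of $xp$. If $xp>0$, then $|p|$ and $|x|$ increase
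from then on, contradicting $x\to0$. So $|p|$ is strictly decreasing whenever
$|p|\ge\eta$. Since $h(v_j)=0$, we have $|p(t_j)|<\eta$ for large $j$, and therefore
$|p|\le\eta$ on $[t_j,T)$. Thus $\dot q(t)\to v_*$.

The last assertions follow from \eqref{eq:motion} and \eqref{eq:decay}, since
$\cM$ is closed.
\end{proof}

\begin{remark}
For $\Sigma=\emptyset$ we recover the invariance results of \cite{ASBC,affine} and
the exponential convergence of \cite{stab}, for the forces considered here. The
second alternative in (b) is already present in that case, because transversality
does not make the closed-loop system complete.

If \eqref{eq:curv} holds and $\Sigma\ne\emptyset$, then $\det A$ changes sign
across $\Sigma$, so no nearby system is transversal. Also,
$\mu(b_\gamma(\xi+sZ))=-\kD s^2+O(s)$ as $s\to\infty$, so $\cM$ has inadmissible
states. No motion starts at them, by Lemma~\ref{lem:adm}.\fin
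\end{remark}

\begin{example}
Put the knife edge of Example~\ref{ex:knife}, with $N=2$, on an inclined plane, so
that $Y^0=-\partial_y$. On $\cD$ we have $\mu(b_\gamma)=s\omega+\cos\theta$. A state
tangent to $\Sigma=\{\sin\theta=0\}$ has $\omega=0$, and so $\mu(b_\gamma)=\pm1$.
Hence $\cE\cap\cD=\emptyset$, and every constrained motion that reaches $\Sigma$
from its complement can be continued across it.\fin
\end{example}

In general the third alternative in Theorem~\ref{thm:cross} cannot be removed.

\begin{example}[No continuation]\label{ex:stop}
On Euclidean $\R^3$, let $\cD$ be the kernel of the contact form
$\mu=dz+(y-x)\,dx-x\,dy$. Take $Y=\partial_x+(2x-y)\partial_z$ and
$Y^0=-y\,\partial_z$. Then $\mu(Y)=x$, $\kD=1$ and $\kF=2$, so \eqref{eq:curv}
holds. The motions in $\cD$ are given by
\[
x\ddot x=\dot x^2+y,\qquad\ddot y=0 .
\]
The solution $y=t$, $x=\sqrt{2/3}\,(-t)^{3/2}$ reaches $\cE$ at $t=0$. A
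continuation would have $\dot x^2+y>0$, and hence $x\ne0$, for $t>0$. It would
satisfy $\frac{d^2}{dt^2}\log|x|=t/x^2>0$. But a convex function cannot tend to
$-\infty$ as $t\to0^+$. So there is no continuation.\fin
\end{example}

The feedback is unique off $\Sigma$, but the motions may branch on $\Sigma$.

\begin{proposition}\label{prop:branch}
Let $v\in\cC$ lie over a fold and not be tangent to $\Sigma$. Let $\lambda$ be the
value of $h_p/p$ at $v$. If $\lambda<0$, there is exactly one germ of motion
starting at $v$. If $\lambda>0$, there is a continuum of them. If $\lambda<0$ or
$\lambda>1$, every motion leaving or reaching $v$ has bounded control near that
instant.
\end{proposition}

\begin{proof}
Time reversal preserves $\lambda$ and the form of \eqref{eq:normal}, so it suffices
to consider motions leaving $v$. Use the proof of Lemma~\ref{lem:leave} with
$v_*=v$. Each such motion gives a solution of \eqref{eq:fuchs} that vanishes at
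$x=0$. Along it $|\zeta|\le Cx$, and $\partial_eR$ is arbitrarily small near $v$.

Let $\lambda<0$, and let $d=e-\tilde e$ be the difference of two solutions. For
small $x$ we have, almost everywhere,
\[
x|d|'\le\tfrac\lambda2|d|+C|\zeta-\tilde\zeta|\le C'x\sup_{[0,x]}|d| .
\]
Hence $\sup_{[0,x]}|d|\le C'x\sup_{[0,x]}|d|$, so $d=0$ and $\zeta=\tilde\zeta$ near
$0$. Likewise $x|e|'\le Cx$, so $e=O(x)$.

Let $\lambda>0$, and choose $\nu<\min(\lambda,1)$. For small $|c|$, the map
$e\mapsto J\Phi(e)+cx^\lambda$ is still a contraction of $B$. Its fixed point
solves \eqref{eq:fuchs} and has $e(\ell)=c\,\ell^\lambda$. Since \eqref{eq:fuchs} is
regular for $x>0$, different values of $c$ give different germs.

Let $\lambda>1$, and fix $\lambda'\in(1,\lambda)$. For small $x$ we have
$x|e|'\ge\lambda'|e|-Cx$, that is, $(x^{-\lambda'}|e|)'\ge-Cx^{-\lambda'}$.
Integrating from $x$ to a fixed small value gives $e=O(x)$.

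Finally, if $e=O(x)$, then \eqref{eq:fuchs} shows that $e'$ is bounded, and so is
the control.
\end{proof}

\begin{remark}
For a scalar equation $x\ddot x=\alpha\dot x^2-c$ with $\alpha,c>0$, one has
$\lambda=2\alpha$. The condition $\lambda>1$ then reduces to the threshold
$\alpha>\frac12$ of \cite{SGS}.\fin
\end{remark}

We now show that the curvature inequality is sharp. Keep $\cG$, $Y^0$ and $\xi$
fixed. Say that the pair $(\cD,\cF)$ has \emph{no blow-up at a point} if every
trajectory in $\xi+\cD$ on a bounded interval $[0,T)$ that converges to a point
of $Q$ has bounded velocity.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Suppose that $\kD(\kF-\kD)<0$ at a point $q_0$ where
$\dim(\cD\cap\cF)=1$. Then there is a nonempty open set of states in $\cM$ whose
motions converge to a point of $\Sigma$ in finite time, with speed tending to
infinity.
\item[(b)] The distributions $\cD$ and $\cF$ are transversal to second order if
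and only if all pairs in some Whitney $C^\infty$ neighborhood of $(\cD,\cF)$ have
no blow-up at a point.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The point $q_0$ is a fold with $\alpha<0$, so \eqref{eq:cone} and
\eqref{eq:sign} hold with $\sigma=-1$. Consider the open set of states
\[
O=\{0<x<\delta,\ |y|<\delta,\ p<0,\ \psi>0\}.
\]
It meets $\cM$. Indeed, let $X$ be a section of $\cD$ with $X(q_0)=\partial_x$. Then
$\xi(q)-sX(q)\in O$ if $s$ is large and $q$ is close to $q_0$ with $x>0$.

Take a motion starting in $O$, with initial values $x_0$ and $p_0$. While it is
over $U\cap\{x>0\}$, the function $\psi$ increases by \eqref{eq:sign}. So
$\dot x\le-1$ and $|dy/dx|\le1$, and the motion stays over a compact subset of
$U$. Since $\frac{d}{dx}\log|p|=h/(xp^2)$, estimate \eqref{eq:cone} gives
\[
|p_0|(x_0/x)^c\le|p|\le|p_0|(x_0/x)^C .
\]
By the upper bound and $|w|\le|p|$, the solution exists until $x$ tends to $0$.
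This takes time at most $x_0$, and $y$ converges. By the lower bound,
$|p|\to\infty$.

(b) The curvatures depend continuously on $\mu$, $Z$ and the $1$-jets of $\cD$ and
$\cF$, and it suffices to test \eqref{eq:curv} on unit $\mu$ and $Z$. By
compactness of the unit spheres, the $1$-jets at which \eqref{eq:curv} fails form
a closed set. So second-order transversality is an open condition in the Whitney
topology, and Theorem~\ref{thm:cross}(a) proves one implication.

Conversely, suppose that $\kD(\kF-\kD)\le0$ at $q_0$ for some nonzero $\mu$ and $Z$.
Choose local frames with $\mu^m(q_0)=\mu$ and $Y^m(q_0)=Z$. The last row and the
last column of $(\mu^i(Y^a))$ vanish at $q_0$. Choose vector fields $W^a$ with
$\mu^i(W^a)=\delta^{ia}$, and a function $f$ with $f(q_0)=0$ and $df(Z)=1$. Make the
replacements
\[
Y^a\to Y^a+\varepsilon_0W^a\ \ (a<m),\qquad
\mu^m\to\mu^m-\varepsilon_1f\,df,\qquad
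Y^m\to Y^m+\varepsilon_2fW^m,
\]
multiplying each added term by a compactly supported cutoff equal to $1$ near
$q_0$.

For small $\varepsilon_0\ne0$, the upper left $(m-1)\times(m-1)$ block at $q_0$
becomes invertible, while the last row and column still vanish. So the new
distributions meet at $q_0$ in the line spanned by $Z$, and both are annihilated by
$\mu$. Their normal curvatures are $\kD+\varepsilon_1$ and $\kF+\varepsilon_2$.
There are arbitrarily small $\varepsilon_1,\varepsilon_2$ with
\[
(\kD+\varepsilon_1)(\kF+\varepsilon_2-\kD-\varepsilon_1)<0 .
\]
Part (a) applies to these perturbed pairs, and they meet every neighborhood of
$(\cD,\cF)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have weakened the transversality hypothesis for virtual nonholonomic
constraints in two directions. Under weak transversality, the existence of a
smooth feedback is decided pointwise, and its uniqueness by counting inputs. For
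affine constraints with $m$ independent inputs and forces affine in the velocity,
the inequality $\kD(\kF-\kD)>0$ characterizes the robust absence of blow-up at a
point, and it allows motions to be continued through every state of
$\cC\setminus\cE$.

Several questions remain. Example~\ref{ex:stop} shows that a motion can end at a
degenerate state, and we have not determined how large the set of initial states
leading to $\cE$ can be. It would be useful to have a rule for choosing among the
branches in Proposition~\ref{prop:branch}, and to find the analogue of the
curvature inequality when there are more inputs than constraints.

\appendix
\section{Proof of Lemma~\ref{lem:mather}}\label{app}

We use the following theorem of Malgrange \cite[Ch.~VI]{Malgrange}. Let $A$ be a
real-analytic matrix function and $b$ a smooth vector function on an open subset
of $\R^N$. If $Au=b$ has a formal power series solution at every point, then it
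has a smooth solution.

\emph{Polynomial case.} Let $X=(X_{ij})$ range over all real matrices of a fixed
size, and write $\partial_{ij}=\partial/\partial X_{ij}$. We claim that a
homogeneous polynomial map $P$ with $P(X)\in\im X$ for all $X$ has the form
$XU(X)$, with $U$ a homogeneous polynomial map.

Fix the degree of $P$. Use the inner product for which the monomial vectors
$X^\beta e_i$ are orthogonal with squared norm $\beta!$. The adjoint of
multiplication by $X_{ij}$ is then $\partial_{ij}$. Subtract from $P$ its
orthogonal projection onto the maps of the form $XU$. The remainder lies in the
space $W$ of homogeneous polynomial maps of the given degree that satisfy
\[
P(X)\in\im X\ \text{ for all }X,\qquad
\sum_i\partial_{ij}P_i=0\ \text{ for all }j .
\]
So it suffices to show that $W=0$.

The action $P\mapsto gP(g^{-1}X)$ of the general linear group preserves $W$, and
strictly upper triangular elements of the Lie algebra act nilpotently. If $W\ne0$,
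Engel's theorem gives a nonzero $P\in W$ annihilated by all of them. For the
elementary matrix in position $(i,l)$ with $i<l$, the $i$th component of this
condition is $\sum_jX_{lj}\partial_{ij}P_i=P_l$. Let $l$ be the largest index with
$P_l\ne0$. Then
\[
0=\sum_jX_{lj}\sum_i\partial_{ij}P_i=(l-1)P_l+\sum_jX_{lj}\partial_{lj}P_l .
\]
The last operator multiplies each monomial by its degree in the $l$th row of $X$.
Hence $l=1$, and $P_1$ does not depend on the first row. But $P_1(X)=0$ whenever
the first row vanishes, because $P(X)\in\im X$. So $P=0$, a contradiction. This
proves the claim.

\emph{Smooth case.} At an arbitrary point, use the form \eqref{eq:schur} and the
coordinates $(X,y)$. For fixed $X$ we have $b''(tX,y)\in\im X$ for all small $t$ and
$y$. The same is therefore true of every derivative in $(t,y)$ at $(0,0)$. Thus the
claim applies to each term of the Taylor series of $b''$ that is homogeneous in
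$X$ and multiplies a given monomial in $y$. It follows that $Au=b$ has a formal
solution at the chosen point.

Formal solvability is unaffected by smooth changes of coordinates and frames, so
it holds at every point of every chart. In a chart of the form \eqref{eq:schur},
the matrix $A$ is analytic, and Malgrange's theorem gives a smooth solution there.
A partition of unity joins these local solutions.\qed

\end{document}
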